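# Which Uncertainty Sets Allow Global Convergence of Robust Policy Gradient?

Claude

*Autonomous unpublished manuscript*

## Abstract

Global convergence of robust policy gradient rests on a PL condition for the robust return, which holds for rectangular uncertainty sets and fails in general. This work characterizes the convex uncertainty sets for which it holds. We attach a geometric constant $\kappa$ to each set. If $\kappa$ is finite, then below a radius of order $(1-\gamma)/\kappa$ the PL condition and strong duality hold in every environment, and stationary policies are optimal. If $\kappa$ is infinite, then at every radius some environment has a spurious local maximum and requires non-stationary policies. For polytopes the answer does not depend on the radius: the good ones are exactly those that have a Bellman equation and those of rank one.

## 1 Introduction

A robust Markov decision process (MDP) scores a policy by its return under the worst model in an uncertainty set. Rectangular sets, which are products over states, admit dynamic programming [8, 14, 17]. They are also conservative, since the worst case may occur in all states at once. Coupled sets avoid this, but even evaluating a policy is then NP-hard in general [17].

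Policy gradient does not use a robust Bellman equation, so it might reach beyond rectangularity. It needs a PL (gradient domination) condition instead. The paper [1] derives one for $s$-rectangular sets from a robust performance difference lemma, and concludes that the robust return has no suboptimal critical points. Global convergence was also asserted for arbitrary compact sets [16], but a recent counterexample refutes this [10]. Thus there are sufficient conditions and there are counterexamples. We determine the boundary between them.

One particular robust MDP can be well behaved by accident, for instance when all rewards vanish. We therefore fix the way in which the uncertain parameters are coupled, and ask for a guarantee in every environment that contains them. Rectangularity is a guarantee of this kind.

Our contributions are the following.

- **The mechanism.** The PL condition holds if any two worst-case models have the same occupation measure or the same value function (Lemma 2). If two of them differ in both, four rarely visited known states suffice to create a spurious local maximum (Theorem 2).
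- **The characterization.** For a compact convex set at small radius, the following are equivalent: the PL condition, absence of spurious local maxima, strong duality, optimality of stationary policies, and finiteness of an explicit constant (Corollary 2). The sufficient and the necessary bound on the radius agree up to absolute constants, in the range covered by Theorem 3.
- **All polytopes.** A polytope is either good at every radius or bad at every radius. Apart from sets with a Bellman equation, the only good ones have rank one (Theorem 4). In particular, joint $L_1$ balls and budgeted sets are bad, however small they are.

### Related Work

Table 1: Validity of the PL condition.

| Uncertainty set | PL condition | Remark |
|---|---|---|
| Singleton | Holds | [2] |
| $s$-rectangular | Holds for gradients of worst-case models | [1] |
| Unique worst kernel, or robust Q-function | Holds | [10] |
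| A two-point set | Fails | [10] |
| Convex, small radius | If and only if $\kappa<\infty$ | This work |
| Polytope, any radius | If and only if simultaneously solvable or rank one | This work |

**Gradient domination.** The closest work is [10]. It gives a spurious local optimum for a finite set, proves the two sufficient conditions in Table 1, and asks for broader non-rectangular classes. For convex sets, both conditions are special cases of Lemma 2. No converse is proved there.

**Dynamic programming.** The paper [7] shows that a set is compatible with dynamic programming exactly when it has a simultaneous solvability property. Its weak form covers the factor models of [6]. We answer the corresponding question for policy gradient, and the resulting class is strictly larger.

**Non-rectangular sets.** Coupled reward uncertainty is treated in [5], and $L_p$ balls of kernels in [11]. A Frank–Wolfe method for policy evaluation is analyzed in [13], with an error that grows with a measure of non-rectangularity. The principle that a small round set makes a smooth problem behave like a convex one is classical [12, 15]. Our constant measures this effect and rectangularity on a common scale.

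## 2 Preliminaries

**Notation:** $e_s$ is a coordinate vector, $t_+=\max(t,0)$, and $\|\cdot\|$ is the Euclidean norm. Inequalities between vectors are componentwise. We use Kakutani's theorem: a set-valued map from a nonempty compact convex subset of $\mathbb R^n$ to itself, with closed graph and nonempty convex values, has a fixed point.

### 2.1 Markov Decision Processes

The state space $\mathcal S$ and the action space $\mathcal A$ are finite, and the available actions may depend on the state. The discount factor is $\gamma\in(0,1)$ and the initial distribution is $\mu>0$. The policy set is $\Pi=\times_s\Pi_s$, where $\Pi_s$ is a compact convex set of action distributions. It is *unconstrained* if each $\Pi_s$ is the whole simplex.

A model $m=(P,R)$ consists of a kernel and a reward function. Its occupation measure, value function and return are

$$(d^\pi_m)^\top=\mu^\top(I-\gamma P^\pi)^{-1},\qquad v^\pi_m=(I-\gamma P^\pi)^{-1}R^\pi,\qquad \rho^\pi_m=\langle\mu,v^\pi_m\rangle .$$

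The policy gradient is $\nabla\rho^\pi_m(s,a)=d^\pi_m(s)Q^\pi_m(s,a)$, where $Q^\pi_m(s,a)=R(s,a)+\gamma\langle P(\cdot|s,a),v^\pi_m\rangle$. The performance difference lemma [9] states that

$$\rho^{\pi'}_m-\rho^\pi_m=\sum_s d^{\pi'}_m(s)\langle\pi'_s-\pi_s,Q^\pi_m(s,\cdot)\rangle .$$

Maximizing each inner product over $\Pi_s$ gives the non-robust PL condition [2]:

$$\max_{\pi'\in\Pi}\rho^{\pi'}_m-\rho^\pi_m\le C_{\rm PL}\max_{\pi'\in\Pi}\langle\nabla\rho^\pi_m,\pi'-\pi\rangle,\qquad C_{\rm PL}:=\frac1{(1-\gamma)\min_s\mu(s)}. \tag{1}$$

### 2.2 Robust Markov Decision Processes

The uncertainty set $\mathcal U$ is a compact convex set of models. Write $\rho^\pi_{\mathcal U}=\min_{m\in\mathcal U}\rho^\pi_m$ and $\rho^*_{\mathcal U}=\max_{\pi\in\Pi}\rho^\pi_{\mathcal U}$. Let $W(\pi)$ be the set of worst-case models of $\pi$. By compactness there is $L>0$ such that, for all $m,\pi,\pi'$,

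$$|\rho^{\pi'}_m-\rho^\pi_m-\langle\nabla\rho^\pi_m,\pi'-\pi\rangle|\le \tfrac L2\|\pi'-\pi\|^2. \tag{2}$$

#### 2.2.1 Robust Gradient Method

The method iterates

$$\pi_{n+1}=\mathbf{proj}_\Pi\big(\pi_n+\eta\nabla\rho^{\pi_n}_{m_n}\big), \tag{3}$$

where $m_n$ is an exact or approximate worst-case model of $\pi_n$. The sub-differential is

$$\partial\rho^\pi_{\mathcal U}=\operatorname{conv}\{\nabla\rho^\pi_m:m\in W(\pi)\}.$$

A policy $\pi$ is *critical* if some $G\in\partial\rho^\pi_{\mathcal U}$ satisfies $\langle G,\pi'-\pi\rangle\le0$ for all $\pi'\in\Pi$. By Danskin's theorem, the derivative of the robust return towards $\pi'$ is $\min_G\langle G,\pi'-\pi\rangle$. The minimax theorem then shows that every local maximum is critical.

We study four properties.

- **(P1) PL condition.** For all $\pi\in\Pi$ and all $G\in\partial\rho^\pi_{\mathcal U}$, we have $\rho^*_{\mathcal U}-\rho^\pi_{\mathcal U}\le C_{\rm PL}\max_{\pi'\in\Pi}\langle G,\pi'-\pi\rangle$.
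- **(P2) No spurious maxima.** Every local maximum of the robust return is global.
- **(P3) Strong duality.** $\rho^*_{\mathcal U}=\min_{m\in\mathcal U}\max_{\pi\in\Pi}\rho^\pi_m$.
- **(P4) Stationary policies suffice.** No history-dependent policy with action distributions in the sets $\Pi_s$ has robust return above $\rho^*_{\mathcal U}$.

Property (P1) makes every critical policy optimal, so it implies (P2). Property (P3) implies (P4), because stationary policies are optimal in each fixed model.

By (1), the inequality in (P1) always holds when $G$ is the gradient of one worst-case model. The difficulty lies in the convex combinations, which govern (3) at a kink.

#### 2.2.2 Uncertainty Patterns

Let $\mathcal I$ be a finite set of uncertain states and $\mathcal J$ a finite index set. A *pattern* is a nonempty compact convex set $K\subset\mathbb R^{\mathcal I\times\mathcal A\times\mathcal J}$, scaled so that

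$$\|k(s,a,\cdot)-k'(s,a,\cdot)\|_1\le1\qquad\text{for all }k,k'\in K\text{ and all }s,a .$$

An *instance* of $K$ is a robust MDP with $\mathcal S\supseteq\mathcal I$ whose models are indexed by $k\in K$. They coincide outside $\mathcal I$, and for $s\in\mathcal I$,

$$P_k(\cdot|s,a)=P_0(\cdot|s,a)+\sum_jk(s,a,j)\,w_j,\qquad R_k(s,a)=R_0(s,a)+\sum_jk(s,a,j)\,r_j .$$

The offsets $P_0,R_0$, the zero-sum vectors $w_j\in\mathbb R^{\mathcal S}$ and the scalars $r_j$ are known. They are arbitrary, provided each $P_k$ is a kernel. Every compact convex uncertainty set has this form: take one index $j$ for each next state and one for the reward.

The *radius* of the instance is $\max_j\|w_j\|_1$. It bounds the $L_1$ distance between corresponding rows of any two kernels.

For $0<\delta\le1/|\mathcal I|$, a positive vector $d\in\mathbb R^{\mathcal I}$ is *$\delta$-balanced* if $\min_sd(s)\ge\delta\|d\|_1$. An instance is $\delta$-balanced if all its occupation measures, restricted to $\mathcal I$, are. Every instance is $\delta$-balanced with $\delta=(1-\gamma)\min_{s\in\mathcal I}\mu(s)$.

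Finally, $k^\pi$ denotes the $\mathcal I\times\mathcal J$ matrix $k^\pi(s,j)=\sum_a\pi(a|s)k(s,a,j)$.

## 3 Main

We first give a condition on worst-case models that yields (P1)–(P4). We then derive it from the geometry of the pattern.

**Definition 1 (Agreement).** *Agreement holds at $\pi$ if any two models in $W(\pi)$ have the same occupation measure or the same value function under $\pi$.*

**Proposition 1.** *If agreement holds at $\pi$, then all models in $W(\pi)$ share one occupation measure, or all share one value function. Moreover, $W(\pi)$ is convex.*

*Proof.* Suppose two worst-case models have different occupation measures. They then share a value function. Any third one differs in occupation measure from one of the two, so it has that value function too.

If the common object is $d$, then $W(\pi)$ is cut out of $\mathcal U$ by the equations $d^\top(I-\gamma P^\pi)=\mu^\top$ and $\langle d,R^\pi\rangle=\rho^\pi_{\mathcal U}$. If it is $v$, then $W(\pi)$ is cut out by $v=R^\pi+\gamma P^\pi v$. These equations are affine in $(P,R)$. □

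The next lemma removes the convex combinations from the sub-differential. Its proof applies the classical best-response argument for equilibria [4] to a penalized game.

**Lemma 1 (Single Model).** *Suppose agreement holds at every policy. For each $\pi\in\Pi$ and $G\in\partial\rho^\pi_{\mathcal U}$ there is $m\in W(\pi)$ such that*

$$\langle\nabla\rho^\pi_m,\pi'-\pi\rangle\le\langle G,\pi'-\pi\rangle\qquad\forall\pi'\in\Pi .$$

*Proof.* Define

$$f(\pi',m)=\rho^{\pi'}_m-\langle G,\pi'-\pi\rangle-L\|\pi'-\pi\|^2 .$$

By (2), $f(\cdot,m)$ is strongly concave. Its maximizer $\hat\pi(m)$ over $\Pi$ is therefore unique and continuous in $m$. The map $m\mapsto W(\hat\pi(m))$ has closed graph, and it has convex values by Proposition 1. Let $m$ be a fixed point and put $\hat\pi=\hat\pi(m)$.

Averaging (2) over the worst-case models that make up $G$ gives

$$\rho^{\hat\pi}_{\mathcal U}\le\rho^\pi_{\mathcal U}+\langle G,\hat\pi-\pi\rangle+\tfrac L2\|\hat\pi-\pi\|^2 .$$

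Since $\rho^{\hat\pi}_m=\rho^{\hat\pi}_{\mathcal U}$, it follows that

$$\rho^\pi_{\mathcal U}\le\rho^\pi_m=f(\pi,m)\le f(\hat\pi,m)\le\rho^\pi_{\mathcal U}-\tfrac L2\|\hat\pi-\pi\|^2 .$$

Hence $\hat\pi=\pi$ and $m\in W(\pi)$. The claim is the first-order optimality condition for $f(\cdot,m)$ at $\pi$. □

**Lemma 2 (PL Condition).** *If agreement holds at every policy, then (P1)–(P4) hold.*

*Proof.* Given $\pi$ and $G$, take $m$ from Lemma 1. By (1),

$$\rho^*_{\mathcal U}-\rho^\pi_{\mathcal U}\le\max_{\pi'}\rho^{\pi'}_m-\rho^\pi_m\le C_{\rm PL}\max_{\pi'}\langle G,\pi'-\pi\rangle ,$$

which is (P1). If $\pi$ is optimal, it is critical, so $G$ can be chosen to make the right side zero. Then $\max_{\pi'}\rho^{\pi'}_m=\rho^\pi_m=\rho^*_{\mathcal U}$, which gives (P3). □

Agreement concerns the minimizers of a non-convex problem. We now replace it by a condition that involves only linear optimization over $K$. For a policy $\pi$, a positive $d\in\mathbb R^{\mathcal I}$ and $z\in\mathbb R^{\mathcal J}$, define the *excess*

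$$g(k)=d^\top k^\pi z-\min_{l\in K}d^\top l^\pi z .$$

**Definition 2 (Coupling Constant).** *$\kappa_\delta(K)$ is the least $\kappa\ge0$ such that*

$$\big\|d^\top(k-k')^\pi\big\|_1\,\big\|(k-k')^\pi z\big\|_\infty\le\kappa\,\big(g(k)+g(k')\big) \tag{4}$$

*for all $k,k'\in K$, all unconstrained $\pi$, all $z$ and all $\delta$-balanced $d$. If there is no such number, $\kappa_\delta(K)=\infty$.*

The first factor in (4) measures how differently the two models move probability mass. The second measures how differently they back up values. So (4) says that two nearly worst models cannot differ much in both respects. Three different kinds of pattern satisfy it.

**Example 1.** Following [7], call $K$ *simultaneously solvable* if for all $\pi,z$ some $k_*\in K$ satisfies $k_*^\pi z\le k^\pi z$ for every $k\in K$. This covers $s$-rectangular sets and factor models. Here $g(k)\ge\delta\|d\|_1\|(k-k_*)^\pi z\|_\infty$, and the first factor in (4) is at most $\|d\|_1$. Hence $\kappa_\delta\le1/\delta$.

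**Example 2.** Say that $K$ has *rank one* if every difference $k-k'$ has rank at most one as an $(\mathcal I\times\mathcal A)\times\mathcal J$ matrix. Writing $(k-k')^\pi=\phi\omega^\top$, the left side of (4) equals $\|\phi\|_\infty\|\omega\|_1|g(k)-g(k')|$. Hence $\kappa_\delta\le1$.

**Example 3.** Let $K$ lie between the nuclear-norm ball and the spectral-norm ball of radius $r=1/(2\sqrt{|\mathcal J|})$. Put $x(s,a)=d(s)\pi(a|s)$ and normalize $\|x\|=\|z\|=1$. Then $g(k)=x^\top kz+r$, so both $\|kz+rx\|^2$ and $\|k^\top x+rz\|^2$ are at most $2rg(k)$. The triangle inequality gives $\kappa_\delta\le4r\sqrt{|\mathcal J|}=2$.

Inequality (4) yields a performance difference lemma between models.

**Lemma 3 (Robust Performance Difference).** *Consider a $\delta$-balanced instance of radius at most $\beta$, with $\kappa_\delta<\infty$. Put $\theta=\gamma\beta\kappa_\delta/(1-\gamma)$. Fix $\pi$ and $k$, and let $g$ be the excess for*

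$$d=d^\pi_k|_{\mathcal I},\qquad z_j=r_j+\gamma\langle w_j,v^\pi_k\rangle .$$

*Then for every $k'\in K$,*

$$\big|\rho^\pi_{k'}-\rho^\pi_k-\big(g(k')-g(k)\big)\big|\le\theta\,\big(g(k)+g(k')\big). \tag{5}$$

*Proof.* Let $X=d^\top(k'-k)^\pi$ and $Y=(k'-k)^\pi z$, with $Y$ extended by zero outside $\mathcal I$. Subtracting the Bellman equations of the two models, and likewise their flow equations, gives

$$(I-\gamma P^\pi_{k'})(v^\pi_{k'}-v^\pi_k)=Y,\qquad (I-\gamma P^\pi_{k'})^\top(d^\pi_{k'}-d^\pi_k)=\gamma\sum_jX_jw_j . \tag{6}$$

The first identity implies

$$\rho^\pi_{k'}-\rho^\pi_k=\langle d^\pi_{k'},Y\rangle=g(k')-g(k)+\langle d^\pi_{k'}-d^\pi_k,Y\rangle . \tag{7}$$

The second implies $\|d^\pi_{k'}-d^\pi_k\|_1\le\gamma\beta\|X\|_1/(1-\gamma)$. Now apply (4). □

Identities (6) and (7) hold in every instance, whatever its radius.

**Theorem 1 (Sufficiency).** *Suppose $\kappa_\delta(K)<\infty$ and*

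$$\theta=\frac{\gamma\beta\,\kappa_\delta(K)}{1-\gamma}<1 .$$

*Then every $\delta$-balanced instance of $K$ with radius at most $\beta$ has properties (P1)–(P4). Moreover, if $k^+$ minimizes the excess $g$ of Lemma 3, then*

$$\rho^\pi_{k^+}-\rho^\pi_{\mathcal U}\le\frac{2\theta}{1+\theta}\big(\rho^\pi_k-\rho^\pi_{\mathcal U}\big). \tag{8}$$

*Proof.* Applying (5) to $k'=k^+$, and then to a worst-case $k'$, gives

$$\rho^\pi_k-\rho^\pi_{k^+}\ge(1-\theta)g(k),\qquad\rho^\pi_k-\rho^\pi_{\mathcal U}\le(1+\theta)g(k).$$

Together these prove (8).

Now let $k$ and $k'$ both be worst-case. The first inequality gives $g(k)=0$. Then (5) gives $g(k')\le\theta g(k')$, so $g(k')=0$. By (4), $X=0$ or $Y=0$. By (6), the two models have the same occupation measure or the same value function. Lemma 2 applies. □

Thus the adversary's problem is solved globally as well, and no policy evaluation oracle has to be assumed.

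**Corollary 1 (Global Optimality).** *In Theorem 1, let the rewards lie in $[0,1]$. Run (3) for $N$ steps with $\eta=N^{-1/2}$, computing each $m_n$ to accuracy $N^{-1/2}$ by iterating $k\mapsto k^+$. Then*

$$\min_{n<N}\big(\rho^*_{\mathcal U}-\rho^{\pi_n}_{\mathcal U}\big)\le CN^{-1/4},$$

*where $C$ is polynomial in $|\mathcal S|$, $|\mathcal A|$ and $C_{\rm PL}$. Each step uses $O\big(1+\frac1{1-\theta}\log\frac N{1-\gamma}\big)$ linear minimizations over $K$.*

*Proof.* The count follows from (8). The rate is a standard consequence of (P1), proved in Appendix A. □

## 4 Converse Case

This section reverses both steps of Section 3. We show first that disagreement can always be turned into a spurious maximum, and then that a large coupling constant forces disagreement.

An *extension* of a robust MDP to a discount factor $\gamma'>\gamma$ adds states with known rewards and transitions, and may change the initial distribution. From an original state, it follows the original model with probability $\gamma/\gamma'$. Otherwise it moves to the new states in a known way. An extension of an instance of $K$ is again an instance of $K$, and its radius is no larger.

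**Theorem 2 (Disagreement Creates Spurious Maxima).** *Suppose agreement fails at a policy $\pi$ of some robust MDP. For every $\gamma'\in(\gamma,1)$ there is an extension with four new states such that:*

1. *With $\Pi_s=\{\pi_s\}$ on the original states, each of (P1)–(P4) fails.*
2. *With unconstrained policies, and after adding a known reward function, some critical policy is not optimal.*

*On the original states, the occupation measures of the extension can be made uniformly as close as desired to the original ones.*

The new states let the agent escape a loss caused by the disagreement. Escaping requires two simultaneous changes of action, and each change alone is costly.

*Proof.* Write $W=W(\pi)$ and omit the superscript $\pi$.

**Step 1: two opposite worst cases.** Let $m_1,m_2\in W$ differ in both $d$ and $v$. Label them so that $v_{m_1}(s_2)>v_{m_2}(s_2)$ for some state $s_2$. Their occupation measures have equal total mass, so $d_{m_1}(s_1)<d_{m_2}(s_1)$ for some state $s_1$. Let $y_0$ be the average of the two values at $s_2$, and put

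$$x(m)=d_m(s_1),\qquad u(m)=v_m(s_2)-y_0 .$$

Note that $\mu(s_1)\le x\le\bar x:=1/(1-\gamma)$.

Consider the two continuous functions

$$t\mapsto\max_W\,(t-x)_+u_+\qquad\text{and}\qquad t\mapsto\max_W\,(x-t)_+(-u)_+ .$$

The first vanishes at $\min_Wx$ and the second at $\max_Wx$. So they take a common value $M$ at some $x_0$ in between. We have $M>0$, because $x_0>x(m_1)$ or $x_0<x(m_2)$. Therefore

$$\min_W\,(x-x_0)u=-M,$$

and the minimum is attained both at a model $m_+$ with $u>0$ and at a model $m_-$ with $u<0$. Set

$$\ell=\min\{u(m_+),-u(m_-)\},\qquad c=\frac M{4(2\bar x+1)},\qquad c'=c\,\mu(s_1),\qquad\Lambda=\bar x+1+\frac M\ell .$$

**Step 2: the extension.** Add an absorbing state $\mathsf O$ with zero reward, and states $\mathsf A,\mathsf B,\mathsf C$ with two actions each. To *quit* means to move to $\mathsf O$. To *go back* means to pay $\gamma'y_0$ and move to $s_2$. Payments are negative rewards, taken in expectation.

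| State | Action 0 | Action 1 | Probability of action 1 |
|---|---|---|---|
| $\mathsf A$ | go back with probability $\gamma'$, else quit | pay $\gamma'^2c$, move to $\mathsf B$ | $p$ |
| $\mathsf B$ | go back | pay $\gamma'c$, quit | $q$ |
| $\mathsf C$ | quit | go back | $h$ |

From the original states, the spare probability $1-\gamma/\gamma'$ goes to $\mathsf O$. The one exception is $s_1$, where a part $\epsilon/\gamma'^3$ of it goes to $\mathsf A$. The initial distribution is proportional to

$$\mu-(\Lambda+1)\epsilon\,e_{s_2}+\frac\epsilon{\gamma'}\,e_{\mathsf B}+\frac{2\Lambda\epsilon}{\gamma'}\,e_{\mathsf C}+\epsilon^2(e_{\mathsf A}+e_{\mathsf O}).$$

This is valid for small $\epsilon>0$, and occupation measures on the original states change by $O(\epsilon)$. We drop the normalizing factor, which multiplies all returns equally.

We also allow action 1 at $\mathsf B$ to have a separate probability $q_0$ at time zero. The stationary policies are those with $q_0=q$.

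**Step 3: expansion in $\epsilon$.** Let $v'$ be the value function in the extension and put $u'=v'(s_2)-y_0$. Then

$$v'(\mathsf B)=\gamma'[(1-q)u'-cq],\qquad v'(\mathsf A)=\gamma'^2[(1-pq)u'-cp(1+q)],\qquad v'(\mathsf C)=\gamma'hu' .$$

On the original states,

$$v'=R^\pi+\gamma P^\pi v'+\epsilon\,[(1-pq)u'-cp(1+q)]\,e_{s_1}.$$

Hence $u'=u+O(\epsilon)$. Uniformly in all variables, the return under $m$ is

$$\rho_m-\epsilon(\Lambda+1)y_0+\epsilon H+O(\epsilon^2),$$

where

$$H=(1-pq)(x-x_0)u+tu-c\,[xp(1+q)+q_0],\qquad t:=(1-pq)x_0-q_0+\Lambda(2h-1).$$

A minimizing model has $\rho_m\le\rho_{\mathcal U}+O(\epsilon)$. By compactness, it lies within $o(1)$ of $W$. So, up to an additive constant, the robust return is $\epsilon(\Phi+o(1))$ uniformly in the policy, with $\Phi:=\min_{m\in W}H$.

Choosing whichever of $m_\pm$ has $tu\le0$ gives

$$\Phi\le-(1-pq)M-\ell|t|-c'(p+q_0). \tag{9}$$

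For any $p,q,q_0$, a suitable $h\in[0,1]$ realizes any prescribed $t$ with $|t|\le M/\ell$. Taking $t=0$, we obtain

$$\Phi=-M\ \text{ at }p=q=q_0=0,\qquad\Phi\ge-M/4\ \text{ at }p=q=q_0=1. \tag{10}$$

**Step 4: a spurious maximum.** Let $\Omega$ be the set of stationary policies with $p+q\le c'/M$. On $\Omega$ we have $pqM\le c'(p+q)/4$, so (9) gives

$$\Phi\le-M-c'(p+q)/2 .$$

By (10), for small $\epsilon$ a maximizer $\hat\pi$ of the robust return over $\Omega$ has $p+q<c'/M$. It is thus a local maximum. By (10) again, it is not global. So (P2) and (P1) fail.

**Step 5: time dependence helps.** Take a maximizer of $\Phi$ among stationary policies. By (9) and (10), it has $q\ge pq\ge3/4$ and $|t|\le M/(4\ell)$. Replace $q_0=q$ by $q_0=0$, and adjust $h$ to keep $t$ unchanged. This raises $H$ by $cq\ge3c/4$ for every model. For small $\epsilon$ the new policy beats all stationary ones. So (P4) and (P3) fail.

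**Step 6: unconstrained policies.** The local maximum $\hat\pi$ is critical in the constrained problem. Let $G=\sum_i\lambda_i\nabla\rho^{\hat\pi}_{m_i}$ be a convex combination witnessing this, and let $d_i,v_i,Q_i$ belong to these models in the extension. On the original states add the reward

$$\tilde R(s,a)=-\frac{\sum_i\lambda_id_i(s)\,(Q_i(s,a)-v_i(s))}{\sum_i\lambda_id_i(s)} .$$

It has mean zero under $\pi_s$. So it changes no value function of any policy that equals $\pi$ on the original states. In particular, $\hat\pi$ keeps its worst-case models and stays suboptimal.

On the original states, $G(s,a)$ becomes $\sum_i\lambda_id_i(s)v_i(s)$, which does not depend on $a$. On the new states, $G$ is unchanged. Hence $\hat\pi$ is critical among all policies. □

It remains to produce disagreement from the geometry of $K$. Worst-case models are hard to compute, so we locate one by a fixed-point argument over a family of instances.

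**Lemma 4 (Coupling Forces Disagreement).** *Suppose $0<\beta\le\delta(1-\gamma)$ and $\gamma\beta\kappa_\delta(K)>32(1-\gamma)$. Then agreement fails at some policy of a $(\delta/8)$-balanced instance of $K$ with radius at most $\beta$, known rewards, unconstrained policies and $|\mathcal I|+2$ states.*

*Proof.* Put $\kappa'=8(1-\gamma)/(\gamma\beta)$ and $\lambda=1-\gamma+\gamma\beta$. Note that $\lambda\le2(1-\gamma)$ and $\gamma\beta\le\delta\lambda$.

**Step 1: a generic violation.** There are $\pi,d,z,k_1,k_2$ that violate (4) with constant $4\kappa'$. The violation survives small changes of $(d,z)$. The function $F(d,z)=\min_{l\in K}d^\top l^\pi z$ is locally Lipschitz, hence differentiable almost everywhere. So we may assume that $F$ is differentiable at $(d,z)$ and that $d$ is $(3\delta/4)$-balanced. By homogeneity, take $\|z\|_\infty=1$ and $\|d\|_1=1/(2\lambda)$.

Fix $k_*$ with $g(k_*)=0$. If $g(l)=0$, the bilinear function defined by $l^\pi$ touches $F$ from above at $(d,z)$, so it has the same gradient there. Thus

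$$g(l)=0\ \Longrightarrow\ d^\top l^\pi=d^\top k_*^\pi\ \text{ and }\ l^\pi z=k_*^\pi z. \tag{11}$$

Let $T(E)=(E^\pi z)(d^\top E^\pi)$. The largest absolute row sum of this matrix is $\|E^\pi z\|_\infty\|d^\top E^\pi\|_1$. Since $T$ is quadratic,

$$T(k_1-k_2)=2T(k_1-k_*)+2T(k_2-k_*)-4T\big(\tfrac{k_1+k_2}2-k_*\big).$$

If this norm of $T(k-k_*)$ were at most $\kappa'g(k)$ for all $k\in K$, then $k_1,k_2$ would satisfy (4) with constant $4\kappa'$, because $g$ is affine. Hence some $k\in K$ satisfies

$$\|X\|_1\|Y\|_\infty>\kappa'g(k),\qquad X:=d^\top(k-k_*)^\pi,\quad Y:=(k-k_*)^\pi z. \tag{12}$$

Choose $s_*$ with $|Y(s_*)|=\|Y\|_\infty$, and put $\sigma_j=-\operatorname{sign}(X_jY(s_*))$.

**Step 2: a family of instances.** Add two absorbing states $\oplus$ and $\ominus$, with rewards chosen so that their values are $4/(\gamma\beta)$ and $0$. Let $r_j=0$ and

$$w_j=\tfrac\beta4\big[\sigma_j(e_{s_*}-e_\ominus)+z_j(e_\oplus-e_\ominus)\big].$$

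For $s\in\mathcal I$ and $l\in K$, let

$$P_l(\cdot|s,a)=(1-\beta)e_s+\tfrac\beta4(e_{s_*}+e_\oplus+2e_\ominus)+\sum_j(l-k_*)(s,a,j)\,w_j .$$

The scaling of $K$ makes this a probability vector, and $\|w_j\|_1\le\beta$. Put $\alpha_l=\mathbf 1+(l-k_*)^\pi\sigma\in[0,2]^{\mathcal I}$. The occupation measure $d_l$ on $\mathcal I$ is the solution of

$$\lambda\,d_l=\mu|_{\mathcal I}+\tfrac{\gamma\beta}4\langle d_l,\alpha_l\rangle\,e_{s_*}. \tag{13}$$

For each $b\in K$, define an instance with these kernels by setting, on $\mathcal I$,

$$\mu^b=\lambda d-\tfrac{\gamma\beta}4\langle d,\alpha_b\rangle\,e_{s_*},\qquad R^b(s,a)=-\tfrac4\beta P_b(\oplus|s,a).$$

Each entry of $\mu^b$ is at least $\|d\|_1(3\delta\lambda/4-\gamma\beta/2)\ge\delta/8$, and the entries sum to at most $1/2$. Split the remaining mass equally between $\oplus$ and $\ominus$.

Equation (13) and its analogue for any other policy give $d_l(s)\ge\delta/(8\lambda)$ and $\|d_l\|_1\le1/\lambda$. So the instance is $(\delta/8)$-balanced.

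In instance $b$, under $\pi$, the model $b$ has occupation measure $d$ and value zero on $\mathcal I$. Hence $\gamma\langle w_j,v_b\rangle=z_j$, and (7) reads

$$\rho_l-\rho_b=d_l^\top(l-b)^\pi z\qquad\forall l\in K. \tag{14}$$

**Step 3: the fixed point.** Suppose agreement holds at $\pi$ in all these instances. Let $W_b\subseteq K$ be the worst-case set of instance $b$. It is convex by Proposition 1, and $b\mapsto W_b$ has closed graph. Kakutani's theorem gives $b\in W_b$.

Let $l$ tend to $b$ along segments in (14). This shows $d^\top(l-b)^\pi z\ge0$ for all $l\in K$, that is, $g(b)=0$. By (11),

$$d^\top(k-b)^\pi=X,\qquad(k-b)^\pi z=Y .$$

By (13), $d_k=d+\zeta e_{s_*}$ for a scalar $\zeta$. Subtracting the equations for $k$ and $b$ gives

$$\Big(\lambda-\tfrac{\gamma\beta}4\alpha_k(s_*)\Big)\zeta=\tfrac{\gamma\beta}4\langle X,\sigma\rangle .$$

The bracket lies in $(0,2(1-\gamma)]$, and $\langle X,\sigma\rangle Y(s_*)=-\|X\|_1\|Y\|_\infty$. Now (14) and (12) give

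$$\rho_k-\rho_b=g(k)+\zeta Y(s_*)\le g(k)-\|X\|_1\|Y\|_\infty/\kappa'<0 .$$

This contradicts $b\in W_b$. □

**Theorem 3 (Necessity).** *Suppose $0<\beta\le\delta(1-\gamma)$ and*

$$\frac{\gamma\beta\,\kappa_\delta(K)}{1-\gamma}>32 .$$

*Then each of (P1)–(P4) fails in some $(\delta/10)$-balanced instance of $K$ with discount factor $\gamma$, radius at most $\beta$, known rewards and $|\mathcal I|+6$ states. Another such instance has unconstrained policies and a suboptimal critical policy.*

*Proof.* The hypotheses remain true for a slightly smaller discount factor. Apply Lemma 4 with that discount factor, and extend to $\gamma$ by Theorem 2. □

Fix $\gamma$. Say that $K$ has a property *at small radius* if, for every $\delta$, there is $\beta>0$ such that all $\delta$-balanced instances of radius at most $\beta$ have it. Theorems 1 and 3 together give the main result.

**Corollary 2 (Characterization).** *For every pattern $K$ and every $\gamma\in(0,1)$, the following are equivalent.*

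1. *$\kappa_\delta(K)<\infty$ for every $\delta$.*
2. *$K$ satisfies the PL condition at small radius.*
3. *$K$ has no spurious local maxima at small radius.*
4. *$K$ satisfies strong duality at small radius.*
5. *Stationary policies suffice for $K$ at small radius.*

*The equivalence persists if only instances with known rewards are admitted. The equivalence of 1 and 2 also persists if only unconstrained policies are admitted.*

### 4.1 The Case of Polytopes

For polytopes, the characterization becomes a list, and the restriction to small radius disappears.

**Theorem 4 (Polytopes).** *Let the pattern $K$ be a polytope.*

1. *If $K$ is simultaneously solvable or has rank one, then all its instances have (P1)–(P4).*
2. *Otherwise, for every $\gamma$ and every $\beta>0$, each of (P1)–(P4) fails in some instance of radius at most $\beta$. Another such instance has unconstrained policies and a suboptimal critical policy.*

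*Part 1 holds for all patterns, polyhedral or not.*

*Proof of part 1.* We check agreement at an arbitrary $\pi$.

Let $K$ be simultaneously solvable. Let $v$ be the fixed point of the contraction $v\mapsto\min_k(R^\pi_k+\gamma P^\pi_kv)$, with the minimum taken componentwise. Then $v\le v^\pi_k$ for all $k$, with equality for a simultaneous minimizer. Since $\mu>0$, every worst-case model has value function $v$.

Let $K$ have rank one, and let $k,k'$ be worst-case, with $(k'-k)^\pi=\phi\omega^\top$. By (7), $\langle d^\pi_{k'},\phi\rangle\langle\omega,z\rangle=0$. If the second factor vanishes, the value functions agree by (6). If the first vanishes, the occupation measures agree by (6) with $k$ and $k'$ exchanged.

*Proof of part 2.* Assume that all $\kappa_\delta$ are finite and that $K$ is not simultaneously solvable. By Theorem 3, it suffices to show that $K$ has rank one.

Take $\pi$ and $z_0$ that admit no simultaneous minimizer. Let $\mathcal C=\{k^\pi:k\in K\}$, and let $\mathcal C(d,z)$ be the set of minimizers of $d^\top Nz$ over $N\in\mathcal C$. By (4) and the first argument in the proof of Proposition 1, for every $d>0$ and every $z$,

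$$d^\top N\text{ is constant on }\mathcal C(d,z),\quad\text{or}\quad Nz\text{ is constant on }\mathcal C(d,z). \tag{15}$$

**Step 1: one difference of rank one.** The polyhedron $\mathcal Cz_0+\mathbb R^{\mathcal I}_+$ has no least element. So it has at least two vertices, and hence a bounded edge $[N_1z_0,N_2z_0]$ with $N_1,N_2\in\mathcal C$. Put $\phi=(N_1-N_2)z_0$. Let $O$ be the set of vectors $d$ whose minimum over the polyhedron is attained exactly on this edge. They are positive, because the edge is bounded, and they span $\phi^\perp$.

For $d\in O$, both $N_1$ and $N_2$ lie in $\mathcal C(d,z_0)$, so (15) gives $d^\top N_1=d^\top N_2$. Therefore $N_1-N_2=\phi\omega^\top$ for some $\omega$ with $\langle\omega,z_0\rangle=1$.

**Step 2: all differences in $\mathcal C$.** Fix $d\in O$. Inside the half-space $\{z:\langle\omega,z\rangle>0\}$, consider the set $Z$ of those $z$ with $N_1\in\mathcal C(d,z)$. It contains $z_0$ and is relatively closed.

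It is also open. Indeed, if $z\in Z$, then $N_2\in\mathcal C(d,z)$ as well, and $N_1z\ne N_2z$. By (15), $d^\top N_1$ is the unique minimizer of $z$ over the polytope $d^\top\mathcal C$. This remains true for nearby $z$.

Hence $Z$ is the whole half-space. By continuity, $N_1\in\mathcal C(d,z)$ for every $z\perp\omega$. Using both $z$ and $-z$, we get

$$\mathcal C(d,z)=\mathcal C\qquad\text{for all }d\in O,\ z\perp\omega .$$

If $Nz$ is constant on $\mathcal C$ for every $z\perp\omega$, then all differences in $\mathcal C$ have rows parallel to $\omega$. Otherwise (15) shows that $d^\top N$ is constant on $\mathcal C$ for every $d\in O$, and then all differences have columns parallel to $\phi$. In both cases every $(k-k')^\pi$ has rank at most one.

**Step 3: all policies.** The policies that admit a simultaneous minimizer at $z_0$ form a closed set. So Step 2 applies on a nonempty relatively open set of policies. The $2\times2$ minors of $(k-k')^\pi$ are polynomials in $\pi$, and therefore vanish for all policies.

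Let $V$ be the linear span of $K-K$. By convexity, each $E\in V$ is a multiple of some $k-k'$. Taking deterministic policies shows that any two rows of $E$ at different states are linearly dependent. So $E$ has rank one whenever it has nonzero rows at two different states.

At least two states carry uncertainty, since otherwise $K$ would be simultaneously solvable. Hence such $E$ are dense in $V$, and every element of $V$ has rank at most one. □

Part 1 includes sets with no Bellman equation. For example, let every state-action pair shift an uncertain amount of probability along one common direction $w$, such as from a normal state to a failure state. The amounts may be coupled by any convex constraint, and (P1)–(P4) still hold. Coupled reward uncertainty [5] is the case $w=0$, $r=1$.

Part 2 includes common relaxations of rectangularity. Let $|\mathcal I|,|\mathcal J|\ge2$ and $0<B<|\mathcal I|/2$. The budgeted set

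$$\Big\{k:\ \|k(s,a,\cdot)\|_1\le\tfrac12\ \ \forall s,a,\quad\sum_{s,a}\|k(s,a,\cdot)\|_1\le B\Big\}$$

has full dimension, so it does not have rank one. Its budget cannot pay for the worst case in all states at once, so it is not simultaneously solvable. For $B\le1/2$ it is the joint $L_1$ ball. Part 2 also covers a single uncertain scalar that moves two different states in non-parallel directions.

## 5 Discussion

We characterized the convex uncertainty sets on which the PL condition of [1] can be relied upon. The deciding property is that worst-case models never disagree about occupation and value at the same time. Rectangularity enforces this by fixing the value function, and reward-only uncertainty by fixing the occupation measure. The coupling constant accounts for every other way of enforcing it at small radius.

The converse has a definite scope. It quantifies over environments, including the directions $w_j$, so it does not say that each instance of a bad pattern is bad. Its local maxima and duality gaps are built with the policy fixed on the uncertain states, while for unconstrained policies it gives suboptimal critical points. It does not bound the size of the suboptimality.

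For non-polyhedral patterns with finite $\kappa_\delta$, Theorem 3 does not locate a critical radius that lies above $\delta(1-\gamma)$. The complexity of computing $\kappa_\delta$ is also open, and we have not tried to optimize the rate in Corollary 1.

## A Optimization: Proof of Corollary 1

This is the Moreau envelope argument of [3], used for robust MDPs in [10, 16]. We include it to cover approximate worst-case models.

For rewards in $[0,1]$, inequality (2) holds with $L=2|\mathcal A|/(1-\gamma)^3$ [2]. All policy gradients have norm at most $L_0=\sqrt{|\mathcal A|}/(1-\gamma)^2$. Define

$$\Psi(\pi)=\max_{\pi'\in\Pi}\big\{\rho^{\pi'}_{\mathcal U}-L\|\pi'-\pi\|^2\big\}\in\Big[0,\frac1{1-\gamma}\Big].$$

Let $\hat\pi_n$ attain $\Psi(\pi_n)$. Put $a_n=\|\hat\pi_n-\pi_n\|$ and $G_n=\nabla\rho^{\pi_n}_{m_n}$. The model $m_n$ has accuracy $\eta$, so (2) gives

$$\rho^{\pi_n}_{\mathcal U}+La_n^2\le\rho^{\hat\pi_n}_{\mathcal U}\le\rho^{\pi_n}_{\mathcal U}+\eta+\langle G_n,\hat\pi_n-\pi_n\rangle+\tfrac L2a_n^2 .$$

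Since projection is non-expansive,

$$\Psi(\pi_{n+1})\ge\rho^{\hat\pi_n}_{\mathcal U}-L\|\hat\pi_n-\pi_n-\eta G_n\|^2\ge\Psi(\pi_n)+\eta L^2a_n^2-\eta^2L(2+L_0^2).$$

Summing over $n<N$ with $\eta=N^{-1/2}$ yields

$$\min_{n<N}L^2a_n^2\le N^{-1/2}\Big(\frac1{1-\gamma}+L(2+L_0^2)\Big).$$

By optimality of $\hat\pi_n$, some $G\in\partial\rho^{\hat\pi_n}_{\mathcal U}$ satisfies $\langle G,\pi'-\hat\pi_n\rangle\le2La_n\,\mathbf{diam}(\Pi)$ for all $\pi'\in\Pi$. Property (P1) at $\hat\pi_n$ and the $L_0$-Lipschitz continuity of the robust return give

$$\rho^*_{\mathcal U}-\rho^{\pi_n}_{\mathcal U}\le\big(2LC_{\rm PL}\,\mathbf{diam}(\Pi)+L_0\big)a_n .$$

Since $\mathbf{diam}(\Pi)\le\sqrt{2|\mathcal S|}$, the last two displays prove the claim. □
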